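\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\lol{\multimap}
\def\Ng{^{\perp}}
\def\NN{^{\perp\perp}}
\def\Li{\mathcal{L}_1}
\def\Lh{\mathcal{L}_{1/2}}
\def\F{\mathcal{F}}
\def\LL{\mbox{\bf{\L}L}_{\mathbf{i}}^{\forall}}
\def\CL{\mathbf{CL}_{\mathbf{i}}^{\forall}}
\def\CLc{\mathbf{CL}_{\mathbf{c}}^{\forall}}
\def\IL{\mathbf{IL}^{\forall}}
\def\ax#1{[\mathsf{#1}]}
\def\cas{\mathrm{cas}}

\title{Halving Amounts to Casari's Schema in First-Order
Intuitionistic {\L}ukasiewicz Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The intuitionistic continuous logic of Arthan and Oliva adds a halving
operator to intuitionistic {\L}ukasiewicz logic. We give it the usual
quantifier rules and prove it sound and complete, for countable signatures,
with respect to a class of Kripke models whose truth values lie in possibly
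non-archimedean ordered groups. Halving is conservative in the propositional
case and in the classical case, but here it is not, and we determine exactly
what it adds: the halving-free consequences of a halving-free theory are those
obtainable with Casari's schema. In particular, halving proves the double
negation shift. The same method shows that, without halving, one extra axiom
schema is needed and suffices for Kripke completeness.
\end{abstract}

\section{Introduction}\label{sec:intro}

(A word on notation comes first. As usual in continuous logic, our truth values
measure falsehood: $0$ is true, $1$ is false, conjunction is a kind of addition
and the universal quantifier takes a maximum.)

Continuous logic is the many-valued logic used in the model theory of metric
structures. Its deductive core is first-order {\L}ukasiewicz logic with one
further connective, halving, and Ben Yaacov and Pedersen \cite{BYP} proved an
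approximate completeness theorem for it. Halving is harmless in that setting.
It supplies the constants $1/2, 1/4, \ldots$ and, like the rational constants
of Pavelka's logic \cite{HPS}, proves nothing new about the other connectives.

Arthan and Oliva \cite{AO,AOcoops} split the axioms of continuous logic into
double negation elimination and an intuitionistic remainder. By showing that
halves are unique in hoops, they obtained an algebraic semantics for this
{\em intuitionistic continuous logic}. Their work is propositional, whereas
the applications of continuous logic depend on quantifiers. Two questions
therefore remain. What are the models of the first-order intuitionistic logic,
and what does halving contribute to it?

We answer both. Write $\LL$ for first-order intuitionistic {\L}ukasiewicz logic
and $\CL$ for its extension by halving, over a countable signature. We prove
that $\CL$ is sound and complete for the many-valued Kripke models in which
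quantifiers have witnesses and any failure of a formula is followed by a last
failure. The truth values must be allowed to include infinitesimals. We then
prove that a halving-free sentence follows from a halving-free theory in $\CL$
iff it follows in $\LL$ with the help of {\em Casari's schema}:
\[
\forall x\,((A \lol \forall x A) \lol \forall x A) \lol \forall x A .
\]
This schema is known in intuitionistic logic as a relative of L\"ob induction
\cite{Esakia,EJP}. So the two propositional axioms for halving conceal a
well-foundedness principle.

The effect is substantial. Halving proves the double negation shift, and
Glivenko's theorem holds for all of $\CL$, quantifiers included. Heyting
arithmetic in all finite types with the axiom of choice is conservative over
first-order Heyting arithmetic. The same axioms, read in $\CL$ with contraction
for atomic formulas, prove every $\Pi^0_1$ theorem of classical second-order
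arithmetic. Nonetheless, $\CL$ has the disjunction and existence properties.

Section~\ref{sec:logics} defines the logics. Section~\ref{sec:semantics} gives
their semantics and states the completeness theorem, which also covers two
logics without halving. Section~\ref{sec:hoops} establishes some laws of hoops
that govern the quantifiers, and Section~\ref{sec:counter} uses them to prove
completeness. Section~\ref{sec:elim} shows how to eliminate halving and
Section~\ref{sec:cons} draws the consequences. Section~\ref{sec:final} discusses
earlier work and the ideas we have borrowed from it.

\section{The Logics}\label{sec:logics}

Fix a countable first-order signature. Equality or a metric, if wanted, is an
ordinary predicate symbol. The formulas of $\Lh$ are built from atomic formulas
and the constant $1$ using $\otimes$, $\lol$, $\vee$, $\forall$, $\exists$ and
halving, $A/2$. The halving-free formulas make up $\Li$. Quantifiers and
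halving bind most tightly, and $\lol$ binds least tightly and associates to the
right. We write $0$ for $1 \lol 1$, $A\Ng$ for $A \lol 1$, $nA$ for the
conjunction of $n$ copies of $A$, and $A(t)$ for the result of substituting $t$
for $x$ in $A$.

In a sequent $\Gamma \vdash A$, the context $\Gamma$ is a finite multiset. All
our logics have the rules of Figure~\ref{fig:rules}: those of \cite{AO},
together with the usual rules for disjunction and the quantifiers. The axiom
schemata are listed in Figure~\ref{fig:axioms}, and Table~\ref{tab:logics}
defines the three logics of most interest to us. We also write $\CLc$ for
$\CL + \ax{DNE}$ and $\IL$ for $\LL + \ax{CON}$. The latter is ordinary
intuitionistic predicate logic.

\begin{figure}[t]
\[
\begin{array}{c}
\dfrac{\Gamma, A \vdash B}{\Gamma \vdash A \lol B} \qquad
\dfrac{\Gamma \vdash A \quad \Delta \vdash A \lol B}{\Gamma, \Delta \vdash B}
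\\[4mm]
\dfrac{\Gamma \vdash A \quad \Delta \vdash B}{\Gamma, \Delta \vdash A \otimes B}
\qquad
\dfrac{\Gamma \vdash A \otimes B \quad \Delta, A, B \vdash C}
      {\Gamma, \Delta \vdash C}
\\[4mm]
\dfrac{\Gamma \vdash A_i}{\Gamma \vdash A_1 \vee A_2} \qquad
\dfrac{\Gamma \vdash A \vee B \quad \Delta, A \vdash C \quad \Delta, B \vdash C}
      {\Gamma, \Delta \vdash C}
\\[4mm]
\dfrac{\Gamma \vdash A}{\Gamma \vdash \forall x A}\,{*} \qquad
\dfrac{\Gamma \vdash \forall x A}{\Gamma \vdash A(t)} \qquad
\dfrac{\Gamma \vdash A(t)}{\Gamma \vdash \exists x A} \qquad
\dfrac{\Gamma \vdash \exists x A \quad \Delta, A \vdash C}
      {\Gamma, \Delta \vdash C}\,{*}
\end{array}
\]
\caption{Inference Rules ($*$: $x$ is not free in the conclusion)}
\label{fig:rules}
\end{figure}

\begin{figure}[t]
\[
\begin{array}{l@{\quad}l@{\qquad}l@{\quad}l}
\ax{ASM} & \Gamma, A \vdash A &
\ax{CWC} & \Gamma, A \otimes (A \lol B) \vdash B \otimes (B \lol A) \\[1mm]
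\ax{EFQ} & \Gamma, 1 \vdash A &
\ax{RC} & \Gamma, \forall x (A \otimes A) \vdash \forall x A \otimes \forall x A \\[1mm]
\ax{DNE} & \Gamma, A\NN \vdash A &
\ax{CAS} & \Gamma, \forall x((A \lol \forall x A) \lol \forall x A) \vdash \forall x A \\[1mm]
\ax{CON} & \Gamma, A \vdash A \otimes A &
\ax{HLB} & \Gamma, A/2, A/2 \vdash A \\[1mm]
& & \ax{HUB} & \Gamma, A/2 \lol A \vdash A/2
\end{array}
\]
\caption{Axiom Schemata}
\label{fig:axioms}
\end{figure}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|l|}\hline
{\bf Logic} & {\bf Language} & {\bf Models} \\ \hline\hline
$\LL + \ax{RC}$ & $\Li$ & $\Li$-models \\ \hline
$\LL + \ax{CAS}$ & $\Li$ & scattered $\Li$-models \\ \hline
$\CL = \LL + \ax{HLB} + \ax{HUB}$ & $\Lh$ & scattered $\Lh$-models \\ \hline
\end{tabular}
\vspace{2mm}
\caption{Three Extensions of $\LL = \ax{ASM} + \ax{EFQ} + \ax{CWC}$}
\label{tab:logics}
\end{table}

A {\em theory} $T$ is a set of sentences. It {\em proves} a sequent if the
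sequent is derivable with the extra axioms $\vdash B$ for $B \in T$, and it
proves $A$ if it proves $\vdash A$. It is {\em closed} if it contains every
sentence that it proves. Weakening and cut are derivable, and the usual
inductions on derivations give two further facts:
\begin{itemize}
\item {\em Deduction}: if $T \cup \{B\}$ proves $A$, then $T$ proves
$nB \lol A$ for some $n \ge 1$.
\item {\em Constants}: if $T$ proves $A(k)$ and the constant $k$ occurs in
neither $T$ nor $A$, then $T$ proves $\forall x A$. Adding constants to the
signature is conservative.
\end{itemize}

\section{Kripke Semantics}\label{sec:semantics}

Our models extend the Kripke semantics for propositional intuitionistic
{\L}ukasiewicz logic \cite{BM,LOR,Fussner} with clauses for the quantifiers and
for halving.

\begin{definition}
A {\em scale} is an interval $[0,1]$ in a divisible, linearly ordered abelian
group with a chosen element $1 > 0$. It carries the operations
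$x \dotplus y = \min(x+y,1)$ and $x \to y = \max(y-x,0)$.
\end{definition}

For elements of a scale, $x+y$, $x-y$, $2x$ and $x/2$ are always calculated in
the group.

\begin{definition}
A {\em Kripke structure} consists of a non-empty partially ordered set of
{\em worlds} and, for each world $w$:
\begin{itemize}
\item a non-empty set $D_w$ interpreting the constants and function symbols,
such that $D_w$ is a subalgebra of $D_u$ whenever $w \le u$;
\item a scale $\Lambda_w$;
\item a value $|P(\bar d)|_w \in \Lambda_w$ for each predicate symbol $P$ and
tuple $\bar d$ from $D_w$, such that $|P(\bar d)|_w < 1$ implies
$|P(\bar d)|_u = 0$ for all $u > w$.
\end{itemize}
\end{definition}

Sentences with parameters from $D_w$ receive values in $\Lambda_w$. We put
$|1|_w = 1$ and
\begin{align*}
|A \otimes B|_w &= |A|_w \dotplus |B|_w, \\
|A \vee B|_w &= \min(|A|_w, |B|_w), \\
|\exists x A|_w &= \textstyle\min_{d \in D_w} |A(d)|_w, \\
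|A \lol B|_w &= |A|_w \to |B|_w
  && \text{provided $|A|_u \ge |B|_u$ for all $u > w$,} \\
|\forall x A|_w &= \textstyle\max_{d \in D_w} |A(d)|_w
  && \text{provided $|A(d)|_u = 0$ for all $u > w$, $d \in D_u$,} \\
|A/2|_w &= |A|_w/2
  && \text{provided $|A|_u = 0$ for all $u > w$.}
\end{align*}
When a proviso fails, the value is $1$. We say that $A$ is {\em true} at $w$ if
$|A|_w = 0$, and {\em due} at $w$ if it is true at every $u > w$. The world $w$
is {\em critical} for $A$ if $A$ is due but not true at $w$.

\begin{definition}
Let $\F$ be a set of formulas closed under subformulas. A Kripke structure is an
{\em $\F$-model} if all the maxima and minima called for in evaluating formulas
of $\F$ exist, at all worlds and for all parameters. An $\F$-model is
{\em scattered} if, whenever a formula of $\F$ with parameters from $D_w$ is not
true at $w$, some $u \ge w$ is critical for it. It is a model {\em of} $T$ if
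every member of $T$ is true at every world.
\end{definition}

We use the following lemma constantly, and mostly without comment.

\begin{lemma}\label{lem:basic}
The following hold for the formulas of $\F$ in any $\F$-model.
\begin{enumerate}
\item If $|A|_w < 1$, then $A$ is due at $w$.
\item $A \lol B$ is true at $w$ iff $|A|_u \ge |B|_u$ for all $u \ge w$, and
$A/2$ is true at $w$ iff $A$ is. Each of the three provisos holds iff the
formula being evaluated is due at $w$.
\item If $A$ and $B$ are due at $w$, then so are $A \otimes B$ and $A \lol B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is an induction on $A$. For $\otimes$, both components have value less
than $1$. For $\vee$ and $\exists$, the component attaining the minimum does.
In the last three clauses, a value less than $1$ means that the proviso holds
at $w$. It then holds at every $u > w$ and gives the value $0$ there. Parts 2
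and 3 now follow by inspecting the clauses. \qed
\end{proof}

\begin{theorem}\label{thm:complete}
Let $L$ be one of the three logics of Table~\ref{tab:logics}, and let $T$ be a
theory and $A$ a sentence in its language, over a countable signature. Then $T$
proves $A$ in $L$ iff $A$ is true at every world of every model of $T$ in the
class listed for $L$.
\end{theorem}
\begin{proof}
We deal with soundness here and with completeness in Section~\ref{sec:counter}.
Write $|\Gamma|_w$ for the capped sum of the values of the members of $\Gamma$.
We show that $|\Gamma|_w \ge |A|_w$ for every derivable $\Gamma \vdash A$, every
$w$ and all parameters.

First, $|A \otimes (A \lol B)|_w = \max(|A|_w,|B|_w)$. This is clear if the
proviso for $A \lol B$ holds. If it fails, $B$ is not due and both sides are
$1$. This identity takes care of $\ax{CWC}$ and $\lol$-elimination. For the
introduction of $\lol$ and $\forall$, we may assume $|\Gamma|_w < 1$. Then
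$\Gamma$ is true at all $u > w$, so the premise at those worlds gives the
proviso, and the premise at $w$ gives the inequality. The other rules,
$\ax{ASM}$, $\ax{EFQ}$ and $\ax{HLB}$ are immediate. So is $\ax{RC}$, since
$\forall x(A \otimes A)$ and $\forall x A$ have equivalent provisos.

Now suppose that the model is scattered. Consider $\ax{HUB}$. If $A$ is due at
$w$, both $A/2 \lol A$ and $A/2$ have value $|A|_w/2$. Otherwise some $u > w$ is
critical for $A$, so $|A/2|_u < |A|_u$ and $|A/2 \lol A|_w = 1$.

Finally, consider $\ax{CAS}$ and put $U = \forall x A$. If $U$ is due at $w$,
choose $d$ with $|A(d)|_w = |U|_w$. Then $(A(d) \lol U) \lol U$ has value
$|U|_w$, so the antecedent has at least this value. Otherwise some $u > w$ is
critical for $U$. By the previous case the antecedent is not true at $u$, so it
has value $1$ at $w$. \qed
\end{proof}

The schema $\ax{RC}$ cannot be dropped. Take the chain
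$0 < e_1 < e_2 < \cdots < h < 1$, in which $h + h = 1$ and every other sum is a
maximum. It is a hoop (see below), and $\LL$ is sound in it when $\forall$ is
read as supremum and $\exists$ and $\vee$ as minimum. If $P(n)$ has value $e_n$,
then $\forall x(P(x) \otimes P(x))$ has value $h$, while
$\forall x P(x) \otimes \forall x P(x)$ has value $1$.

\section{Hoops and Quantifiers}\label{sec:hoops}

A {\em hoop} is a partially ordered commutative monoid $(H,0,+,\ge)$ with least
element $0$ and an operation $\to$ such that
\[
x + y \ge z \;\text{ iff }\; x \ge y \to z,
\qquad\qquad x + (x \to y) = y + (y \to x).
\]
A scale is a hoop under $\dotplus$ and $\to$. As in \cite{AO}, the formulas of
any of our logics, modulo equivalence provable from a theory $T$, form a hoop
under $\otimes$ and $\lol$, with $[A] \ge [B]$ iff $T$ proves $A \vdash B$. The
sentences form a subhoop.

An {\em ideal} is a downwards closed submonoid. Hoops form a variety whose
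congruences correspond to ideals. We need the following results of Blok and
Ferreirim \cite{BF}, the main one being their Theorem~2.9. A subdirectly
irreducible hoop is an ordinal sum of two subhoops $I \ne \{0\}$ and $F$. That
is, it is their union, $I \cap F = \{0\}$, and $s + f = s \to f = f$ and
$f \to s = 0$ whenever $s \in I$ and $f \notin I$. Moreover, $I$ is a linearly
ordered Wajsberg hoop, and so embeds in a linearly ordered MV-algebra. By Chang's
theorem \cite{Chang}, such an algebra is an interval in a linearly ordered
abelian group. Passing to the divisible hull, we see that $I$ embeds in a scale.

\begin{lemma}\label{lem:si}
Let $c \ne 0$ belong to every non-zero ideal of a hoop $H$. Then there are an
ideal $I$ containing $c$ and a map $v$ from $H$ to a scale such that:
\begin{enumerate}
\item $v$ is a hoop embedding on $I$, $v = 1$ outside $I$, and every element of
$I$ is comparable with every element of $H$;
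\item if $0 \ne x \to y \in I$, then $x, y \in I$ and $v(x) < v(y)$;
\item $v$ is monotone, $v(x+y) = v(x) \dotplus v(y)$, and $v(x) = 0$ iff $x=0$;
\item if $x + c = x$, then $v(x) = 1$.
\end{enumerate}
\end{lemma}
\begin{proof}
$H$ is subdirectly irreducible. Take $I$ as above, embed it in a scale and put
$v = 1$ elsewhere. Parts 1--3 can be read off from the description of the
ordinal sum. Part 4 follows from part 3, as $v(c) > 0$. \qed
\end{proof}

The first part of the next lemma is a form of the fact at the heart of the proof
that halves are unique: two halves of $b$ add up to $b$
(claim (9) in \cite{AO}). Here it will supply witnesses for the quantifiers,
even in the logics without halving.

\begin{lemma}\label{lem:laws}
The following hold in any hoop.
\begin{enumerate}
\item If $p + p \ge b$ and $q + q \ge b$, then $p + q \ge b$.
\end{enumerate}
Moreover, if $a \le u$ and $t \ge (a \to u) \to u$, then:
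\begin{enumerate}
\setcounter{enumi}{1}
\item if $h + h \ge u$, then $t + (t \to h) \ge a$;
\item if $g + g \ge t \to u$, then $g \ge (t \to a) + (t \to a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that a conclusion $x \ge y$ fails, so that $c = x \to y \ne 0$. Factor
out an ideal that is maximal among those omitting $c$. The hypotheses are
preserved and Lemma~\ref{lem:si} applies to the quotient, where $x, y \in I$ and
$x < y$. So it suffices to prove each conclusion in the situation of that lemma,
assuming that its left-hand side lies in $I$. Note that if $a \le u \in I$, then
$(a \to u) \to u = a$, as this holds in a scale, and so $t \ge a$.

(1) Here $p, q \in I$ are comparable. If $p \le q$, say, then
$p + q \ge p + p \ge b$.

(2) Here $h \le t + (t \to h)$ lies in $I$. Hence $u \in I$ and $t \ge a$.

(3) Here $t \to u \in I$. If $t \to u = 0$, then $t \ge u \ge a$. Otherwise
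$u \in I$ and again $t \ge a$. So $t \to a = 0$. \qed
\end{proof}

For $U = \forall x A$, write $U^*$ for $\forall x((A \lol U) \lol U)$ and
$\cas(U)$ for $U^* \lol U$. The classes $a$, $u$ and $t$ of $A$, $U$ and $U^*$
satisfy the common hypotheses of parts 2 and 3 of Lemma~\ref{lem:laws}.

\begin{lemma}\label{lem:cas}
Every instance of $\ax{CAS}$ in $\Lh$ is derivable in $\CL$.
\end{lemma}
\begin{proof}
Let $h = [U/2]$. The halving axioms give $h = h \to u$ and $h + h \ge u$. By
Lemma~\ref{lem:laws}(2), $t + (t \to h) \ge a$. Since $x$ is not free in $U^*$
or $U/2$, $\forall$-introduction gives $t + (t \to h) \ge u$. Put $c = t \to u$.
Then
\[
c \;\le\; t \to h \;=\; t \to (h \to u) \;=\; h \to c .
\]
Using this twice, $c \le h \to (h \to c) = (h + h) \to c$. The last term is $0$,
because $h + h \ge u \ge c$. Hence $t \ge u$. \qed
\end{proof}

\begin{lemma}\label{lem:rc}
Let $G$ and $U = \forall x A$ be sentences. In $\LL + \ax{RC}$, if $T$ proves
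$2G \vdash \cas(U)$, then $T$ proves $G \vdash 2\,\cas(U)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:laws}(3), $T$ proves $G \vdash 2(U^* \lol A)$. Generalise on
$x$, apply $\ax{RC}$, and use $\forall x(U^* \lol A) \vdash U^* \lol U$. \qed
\end{proof}

Without contraction, a proof may use a Henkin axiom many times. The next lemma
shows that this does no harm.

\begin{lemma}\label{lem:witness}
Work in any of our logics. Let $B$ have at most $x$ free, let $U$ and $C$ be
sentences, and let $k$ be a constant occurring in none of $T$, $B$, $U$, $C$.
If $T$ proves $\forall x(B \lol U) \vdash U$ and $T \cup \{B(k)\}$ proves $C$,
then $T$ proves $C \lol U \vdash U$.
\end{lemma}
\begin{proof}
Put $G = \forall x(2B \lol U)$ and let $y$ be a new variable. We have
$2B \vdash G \lol U$ and $2B(y) \vdash G \lol U$. So Lemma~\ref{lem:laws}(1)
gives $G, B(y) \vdash B \lol U$. Generalising on $x$ and using the hypothesis,
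we get $G, B(y) \vdash U$. Hence $G \vdash \forall y(B(y) \lol U)$, and the
hypothesis gives $G \vdash U$.

Thus the first hypothesis passes from $B$ to $2B$. By iteration and weakening,
$T$ proves $\forall x(nB \lol U) \vdash U$ for every $n \ge 1$. By the facts on
deduction and constants, $T$ proves $\forall x(nB \lol C)$ for some $n$. It
therefore proves $C \lol U \vdash \forall x(nB \lol U)$, and the result follows.
\qed
\end{proof}

\section{Constructing Counter-models}\label{sec:counter}

Fix one of the logics $L$ of Table~\ref{tab:logics}. We describe a world by
recording which sentences are true there, which are due, and what their values
are.

\begin{definition}
A {\em state} is a triple $(\Theta,\Sigma,v)$, where $\Theta \subseteq \Sigma$
are closed theories and $v$ maps sentences to a scale, such that, with $t$
ranging over closed terms:
\begin{itemize}
\item[\rm(s1)] $v(A) = 0$ iff $A \in \Theta$; $v(A) = 1$ if $A \notin \Sigma$;
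and $v(1) = 1$.
\item[\rm(s2)] $v(A \otimes B) = v(A) \dotplus v(B)$,
$v(A \vee B) = \min(v(A),v(B))$ and $v(\exists x A) = \min_t v(A(t))$.
\item[\rm(s3)] If $A \lol B \in \Sigma$, then $v(A \lol B) = v(A) \to v(B)$. If
the language has halving and $A/2 \in \Sigma$, then $v(A/2) = v(A)/2$.
\item[\rm(s4)] If $\forall x A \in \Sigma$, then
$v(\forall x A) = \max_t v(A(t))$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:extend}
Suppose that $T$ does not prove the sentence $X \lol Y$, and let $K$ be a
countably infinite set of new constants. Then there is a state
$(\Theta,\Sigma,v)$ for the language extended by $K$ with $T \subseteq \Theta$
and $v(X) < v(Y)$. If $L$ is $\LL + \ax{CAS}$ or $\CL$, we can also arrange that
$X \lol Y \in \Sigma$.
\end{lemma}
\begin{proof}
Steps 1 and 2 apply to any theory $T$ and any sentence $C$ that it does not
prove. In Step 3 we choose the theory and the sentence.

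\smallskip\noindent{\em Step 1.}
We enlarge $T$ one sentence at a time. To {\em try} a sentence is to add it if
the resulting theory does not prove $C$. Enumerate the sentences of the extended
language and try each in turn. Immediately after trying $U = \forall x A$, try
$\cas(U)$ and then $A(k) \lol U$. Immediately after trying $E = \exists x A$,
try $E \lol A(k)$. Each time, $k \in K$ is a constant that has not appeared in
any sentence tried so far.

Let $\Theta$ be the union of the resulting theories. It does not prove $C$, but
$\Theta \cup \{B\}$ proves $C$ for every sentence $B \notin \Theta$. In
particular, $\Theta$ is closed. Furthermore:
\begin{itemize}
\item[$(\forall)$] If $U = \forall x A$ and $\cas(U) \in \Theta$, then $\Theta$
contains either some $A(k) \lol U$ or $(C \lol U) \lol U$.
\item[$(\exists)$] If $E = \exists x A$, then $\Theta$ contains either some
$E \lol A(k)$ or $E \lol E \otimes C$.
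\end{itemize}
For $(\forall)$, note that $\cas(U)$ must have been accepted when it was tried.
If $A(k) \lol U$ was then rejected, apply Lemma~\ref{lem:witness} with
$B = A \lol U$.

For $(\exists)$, suppose that $E \lol A(k)$ was rejected, and put $B = E \lol A$
and $V = E \lol E \otimes C$. Since $A \lol E$ is provable, $\ax{CWC}$ gives
$A \vdash E \otimes B$. Hence $\forall x(B \lol V), A \vdash E \otimes C$, and
$\exists$-elimination gives $\forall x(B \lol V) \vdash V$. By
Lemma~\ref{lem:witness}, $\Theta$ proves $C \lol V \vdash V$. But $C \lol V$ is
provable outright, so $V \in \Theta$.

\smallskip\noindent{\em Step 2.}
Let $H$ be the hoop of sentences modulo $\Theta$, and let $c = [C]$. By
deduction, $c$ belongs to every non-zero ideal of $H$. Take $I$ and $v$ from
Lemma~\ref{lem:si}, write $v(A)$ for $v([A])$, and put
$\Sigma = \{A \mid [A] \in I\}$. By deduction again, $\Sigma$ is closed. We check
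the conditions for a state.

Condition (s1) and the clause for $\otimes$ are contained in Lemma~\ref{lem:si};
note that $[1] + c = [1]$.

If $A$ or $B$ lies in $\Sigma$, then $[A]$ and $[B]$ are comparable and
$[A \vee B]$ is the smaller of them. If neither does, then $[A] + c = [A]$ and
$[B] + c = [B]$ in the ordinal sum. So $\vee$-elimination gives
$[A \vee B] + c = [A \vee B]$, and all three values are $1$.

For $E = \exists x A$, we have $v(A(t)) \ge v(E)$ for all $t$. By $(\exists)$,
either equality holds for some $k$, or $[E] + c = [E]$. In the latter case
$v(E) = 1$ and equality holds for every $t$. This proves (s2).

Suppose that $A \lol B \in \Sigma$. If $[A \lol B] = 0$, then $v(A) \ge v(B)$.
Otherwise $[A], [B] \in I$, where $v$ is a homomorphism. Either way,
$v(A \lol B) = v(A) \to v(B)$. If $A/2 \in \Sigma$, then $A \in \Sigma$ and
$v(A/2) = v(A/2) \to v(A)$, which forces $v(A/2) = v(A)/2$. This proves (s3).

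Now let $U = \forall x A \in \Sigma$ and {\em assume that} $\cas(U) \in \Theta$.
We have $v(A(t)) \le v(U)$ for all $t$. By $(\forall)$, either equality holds
for some $k$, or $v(C) \to v(U) \ge v(U)$. As $v(C) > 0$, the latter implies
$v(U) = 0$, and then equality holds for every $t$. So (s4) holds for $U$.

\smallskip\noindent{\em Step 3.}
If $L$ is $\LL + \ax{CAS}$ or $\CL$, take $C = X \lol Y$. Every $\cas(U)$ lies in
$\Theta$, by Lemma~\ref{lem:cas} in the case of $\CL$. So we have a state, with
$C \in \Sigma$, and $v(X) < v(Y)$ by Lemma~\ref{lem:si}(2). It remains to treat
$\LL + \ax{RC}$, for which there are two cases.

Suppose that $T \cup \{X\}$ does not prove $Y$. Apply Steps 1 and 2 to this
theory with $C = Y$. Let $v'$ be $0$ on $\Theta$ and $1$ elsewhere. Then
$(\Theta,\Theta,v')$ inherits (s1) and (s2) from $v$, and it satisfies (s3) and
(s4) because $\Theta$ is closed. Also $v'(X) = 0$ and $v'(Y) = 1$.

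Suppose instead that $T$ proves $nX \lol Y$ for some $n$. Apply Steps 1 and 2 to
$T$ with $C = X \lol Y$. Then $X \in \Sigma$ and $v(X) < v(Y) \le v(nX)$, so
$0 < v(X) < 1$. It suffices to show that $R = \cas(U)$ lies in $\Theta$ whenever
$U \in \Sigma$. Certainly $R \in \Sigma$, since $U \vdash R$. Assume that
$v(R) > 0$. Lemma~\ref{lem:rc} with $G = R$ gives $v(R) \ge v(R) \dotplus v(R)$,
so $v(R) = 1$. Hence one of $X$ and $X \lol R$ is a sentence $G \in \Sigma$ with
$1/2 \le v(G) < 1$. Since $v$ is an embedding on $I$, $\Theta$ proves
$2G \vdash R$. Now Lemma~\ref{lem:rc} gives $v(G) = 1$, a contradiction. \qed
\end{proof}

We can now finish the proof of Theorem~\ref{thm:complete}. Choose disjoint
countably infinite sets $K_0, K_1, \ldots$ of new constants. The language of
{\em level} $n$ is the one extended by $K_0 \cup \cdots \cup K_n$. Suppose that
$T$ does not prove the sentence $Z$. Take as worlds the finite sequences
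$w = (\sigma_0,\ldots,\sigma_n)$ in which $\sigma_i = (\Theta_i,\Sigma_i,v_i)$
is a state of level $i$,
\[
T \subseteq \Theta_0 \qquad\text{and}\qquad
\Sigma_i \subseteq \Theta_{i+1} \;\text{ for } i < n.
\]
(Countable scales suffice, so we may take the states to form a set.) Order the
worlds by extension and write $(\Theta_w,\Sigma_w,v_w)$ for the last state of
$w$. Let $D_w$ be the algebra of closed terms of level $n$, let $\Lambda_w$ be
the scale of $v_w$, and give atomic sentences the values $v_w$. We have
$\Sigma_w \subseteq \Theta_u$ for all $u > w$, so this is a Kripke structure.

We claim that $|A|_w$ is defined and equals $v_w(A)$ for every world $w$ and
every sentence $A$ of its level $n$. We argue by induction on the number of
connectives and quantifiers. Conditions (s1) and (s2) cover $1$, $\otimes$,
$\vee$ and $\exists$. By (s1), (s3) and (s4), it remains to show that the
proviso for $A \lol B$, $\forall x A$ or $A/2$ holds at $w$ iff that sentence
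lies in $\Sigma_w$.

If the sentence lies in $\Sigma_w$, then it lies in $\Theta_u$ for all $u > w$.
The proviso follows from (s3), (s4) and the induction hypothesis at $u$. If it
does not, we apply Lemma~\ref{lem:extend} to the closed theory $\Sigma_w$ and an
implication that it does not prove:
\begin{itemize}
\item for $A \lol B$, this implication itself;
\item for $A/2$, the implication $0 \lol A$ (recall that $A \vdash A/2$);
\item for $\forall x A$, the implication $0 \lol A(k)$, where $k \in K_{n+1}$
and the rest of $K_{n+1}$ serves as the set of new constants.
\end{itemize}
In each case we get an immediate successor of $w$ that violates the proviso.
This proves the claim.

So we have a model of $T$, and Lemma~\ref{lem:extend} applied to $0 \lol Z$
gives a world at which $Z$ is not true. Finally, let $L$ be $\LL + \ax{CAS}$ or
$\CL$, and suppose that $A$ is not true at $w$. If $A \in \Sigma_w$, then $w$ is
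critical for $A$. Otherwise the last part of Lemma~\ref{lem:extend} gives a
successor $u$ with $v_u(A) > 0$ and $A \in \Sigma_u$, and $u$ is critical for
$A$. Thus the model is scattered, and Theorem~\ref{thm:complete} is proved.

\section{Eliminating Halving}\label{sec:elim}

The last two rows of Table~\ref{tab:logics} appear to describe different classes
of structures. Halving gives us new formulas, and each of them needs its own
witnesses and critical worlds. We now show that these exist automatically. The
idea is to record the value $x$ of a formula by splitting $2x$ into its capped
value and its overflow.

Overflow can be expressed without halving. Write $A \odot B$ for
$(A \lol A \otimes B) \lol B$. If $A$ and $B$ are due at $w$, then so is
$A \odot B$, and
\[
|A \odot B|_w = \max(|A|_w + |B|_w - 1,\, 0).
\]

\begin{definition}
A pair of formulas $(A,B)$ {\em represents} $X$ in a model if, at every world $w$
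and for all parameters:
\begin{itemize}
\item[\rm(r1)] $|A|_w = \min(2|X|_w, 1)$;
\item[\rm(r2)] if $X$ is due at $w$, then $|B|_w = \max(2|X|_w - 1, 0)$.
\end{itemize}
\end{definition}

By (r1), $X$ and $A$ are true at the same worlds, and so due at the same worlds.
Where $X$ is due, $B$ is also due and $2|X|_w = |A|_w + |B|_w$. Conversely, if
$X$ and $A$ are true at the same worlds, then (r1) only needs checking where $X$
is due, since elsewhere both sides are $1$.

Let $\F_k$ be the set of formulas in which halving is nested at most $k$ deep.
Thus $\F_0 = \Li$, and the union of the $\F_k$ is $\Lh$.

\begin{lemma}\label{lem:represent}
Every scattered $\F_k$-model is a scattered $\F_{k+1}$-model. From
$X \in \F_{k+1}$ one can compute a pair of formulas in $\F_k$, with no new free
variables, that represents $X$ in all such models.
\end{lemma}
\begin{proof}
Fix a scattered $\F_k$-model. We show by induction on $X \in \F_{k+1}$ that the
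values of $X$ are defined, and we construct a pair that represents it and does
not depend on the model. Scatteredness for $X$ then follows from (r1).

If $X$ is atomic or $1$, take $(X \otimes X,\, X \odot X)$. If $X = A/2$, then
$A \in \F_k$ and we take $(A,0)$. For the other cases, let $(A,B)$ represent $X$
and $(C,D)$ represent $Y$. In the calculations for the binary connectives,
lower-case letters denote values at the world under discussion.

\smallskip\noindent{\em Conjunction.}
Take $(A \otimes C,\; (A \odot C) \otimes B \otimes D)$. Condition (r1) is
clear. Where $X \otimes Y$ is due, so are $X$ and $Y$. If $a + c < 1$, then
$b = d = 0$ and both sides of (r2) vanish. Otherwise the second component has
value
\[
\min(a + c - 1 + b + d,\, 1) = 2(x \dotplus y) - 1 .
\]

\noindent{\em Implication.}
First we arrange that:
\begin{itemize}
\item[$(\dagger)$] if $D$ is not true at $w$, then at some $u \ge w$, $Y$ is due
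and $D$ is not true.
\end{itemize}
To do so, replace $D$ by $D' = (D \lol C) \lol C$. Where $Y$ is due, $D'$ has
value $\min(c,d) = d$, so $(C,D')$ still represents $Y$. If $D'$ is not true at
$w$, take $u \ge w$ critical for it. Then $|D \lol C|_u < |C|_u$, so $D \lol C$
is due at $u$. As $D'$ is also due there, so are $C$ and $Y$. Hence we may assume
$(\dagger)$.

Put
\[
M = A \lol C, \qquad N = (C \lol A) \otimes B \lol D .
\]
We claim that $(M \otimes N,\, M \odot N)$ represents $X \lol Y$. At a world
where $X$ and $Y$ are both due, $M$ and $N$ are due and
\begin{equation}\label{eq:mn}
m + n = 2\,(x \to y).
\end{equation}
Indeed, if $a > c$, then $d = 0$ and $x > y$, and both sides vanish. If $a < c$,
then $b = 0$ and $m + n = c - a + d = 2y - 2x$. If $a = c$, then
$m + n = \max(d - b, 0) = \max(2y - 2x, 0)$.

Next we show that $M \otimes N$ and $X \lol Y$ are true at the same worlds.
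Suppose that $M \otimes N$ is true at $w$, and let $u \ge w$. If $X$ is not due
at $u$, then $|X|_u = 1 \ge |Y|_u$. If $X$ is due at $u$, then so is $Y$, because
$M$ is true, and (\ref{eq:mn}) gives $|X|_u \ge |Y|_u$. Thus $X \lol Y$ is true
at $w$.

Conversely, suppose that $X \lol Y$ is true at $w$. Then $M$ is true at $w$ by
(r1). For $N$, we must show that $|(C \lol A) \otimes B|_u \ge |D|_u$ for all
$u \ge w$. There are three cases.
\begin{enumerate}
\item $X$ is due at $u$. Then $Y$ is due at $u$ and (\ref{eq:mn}) gives
$|N|_u = 0$.
\item $Y$ is due at $u$ but $X$ is not. Then $C$ is true and $A$ is not true at
some later world, so $|C \lol A|_u = 1$.
\item $Y$ is not due at $u$. We may assume that $D$ is not true at $u$. By
$(\dagger)$, there is $u' > u$ where $Y$ is due and $D$ is not true. By the
first two cases, $(C \lol A) \otimes B$ is not true at $u'$. So it has value $1$
at $u$.
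\end{enumerate}

Finally, let $X \lol Y$ be due at $w$. If $X$ is due at $w$, then so is $Y$, and
(\ref{eq:mn}) gives (r1) and (r2). Otherwise $|X|_w = 1$ and $X \lol Y$ is true
at $w$. Then $M$ and $N$ are true at $w$, and both components of the pair have
value $0$, as required.

\smallskip\noindent{\em Universal quantifier.}
Take $(\forall z A,\, \forall z B)$. The provisos for $\forall z X$ and
$\forall z A$ are equivalent, and where they fail both values are $1$. Suppose
that they hold at $w$. Then the proviso for $\forall z B$ holds as well, and
$X(e)$ is due at $w$ for every $e \in D_w$. Let $e_1$ and $e_2$ maximise
$|A(e)|_w$ and $|B(e)|_w$ respectively. These two quantities are non-decreasing
functions of $|X(e)|_w$. So whichever of $e_1$ and $e_2$ gives $X$ the larger
value maximises both, and hence maximises their sum $2|X(e)|_w$. This gives the
required maximum, together with (r1) and (r2).

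\smallskip\noindent{\em Existential quantifier.}
Put $E = \exists z A$ and $Q = (E \lol A) \otimes B$, and take
$(E,\, \exists z Q)$. There are three cases at a world $w$.
\begin{enumerate}
\item $E$ is not due. Then no $X(e)$ is due, and they all have value $1$.
\item $|E|_w < 1$. Choose $e$ with $|A(e)|_w = |E|_w$. Then $|X(e)|_w = |E|_w/2$
is the least value of an instance of $X$, and $|Q(e)|_w = 0$.
\item $E$ is due and $|E|_w = 1$. Then $|Q(e)|_w = 2|X(e)|_w - 1$ for every $e$.
For if $X(e)$ is due, then $|A(e)|_w = 1$ and $|E \lol A(e)|_w = 0$. If it is
not, then $|E \lol A(e)|_w = 1 = |X(e)|_w$. So an element minimising $|Q(e)|_w$
also minimises $|X(e)|_w$.
\end{enumerate}
In every case the minimum for $\exists z X$ exists and (r1) holds. Hence
$\exists z X$ is due only in cases 2 and 3, where we have verified (r2).

\smallskip\noindent{\em Disjunction.}
Put $E = A \vee C$ and take
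$(E,\; ((E \lol A) \otimes B) \vee ((E \lol C) \otimes D))$. The argument for
$\exists$ applies, with the two disjuncts in place of the instances. \qed
\end{proof}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item If $T$ is a halving-free theory and $A$ is a halving-free sentence, then
$T$ proves $A$ in $\CL$ iff $T$ proves $A$ in $\LL + \ax{CAS}$.
\item From any sentence $X \in \F_k$ one can compute a halving-free sentence
$X^\circ$ that is provably equivalent to $2^k X$ in $\CL$. In particular, the
theories $\{X\}$ and $\{X^\circ\}$ have the same consequences in $\CL$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:represent} and induction on $k$, the scattered $\Li$-models
are exactly the scattered $\Lh$-models. Part 1 now follows from
Theorem~\ref{thm:complete}. For part 2, pass $k$ times to the first component of
a representing pair. By (r1), the result has the same values as $2^k X$ in every
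scattered model, and Theorem~\ref{thm:complete} applies again. \qed
\end{proof}

\section{Consequences}\label{sec:cons}

A world is critical for the formula $1$ iff it is maximal. So in a scattered
model every world lies below a maximal one. A maximal world on its own is a
model of $\ax{DNE}$.

\begin{corollary}\label{cor:glivenko}
A theory $T$ proves a sentence $A$ in $\CLc$ iff it proves $A\NN$ in $\CL$.
Moreover, $\CL$ derives every instance of the double negation shift
\[
\forall x (A\NN) \vdash (\forall x A)\NN .
\]
If the signature has a unary predicate symbol, then $\CL$ is not conservative
over $\LL$, or even over $\LL + \ax{RC}$.
\end{corollary}
\begin{proof}
If $T$ does not prove $A\NN$ in $\CL$, then $|A\Ng|_w < 1$ at some world $w$ of
a scattered model of $T$. The same holds at a maximal world $m \ge w$, so
$|A|_m > 0$. By soundness for the model $\{m\}$, $T$ does not prove $A$ in
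$\CLc$. The converse is immediate.

For the shift, we may treat free variables as constants. It is equivalent to
$G\Ng$, where $G = \forall x(A\NN) \otimes (\forall x A)\Ng$. Now $G\Ng$ is
provable in $\CLc$, and $G^{\perp\perp\perp} \vdash G\Ng$ is derivable in $\CL$.

For the last claim, take the natural numbers as worlds and as domain. Let $P(i)$
have value $0$ at $n$ if $i < n$ and value $1$ otherwise. Give all other atomic
formulas the value $1$. This is an $\Li$-model in which the shift fails for $P$.
\qed
\end{proof}

Both the quantifiers and the absence of $\ax{DNE}$ are needed for this failure
of conservativity. Erasing terms and quantifiers turns $\ax{CAS}$ into a
derivable sequent, so Theorem~\ref{thm:main} shows that halving is conservative
in the propositional case. In the classical case,
$(A \lol U) \lol U \vdash (U \lol A) \lol A$ is derivable without halving
\cite{AO}, and it yields $\ax{CAS}$. Conservativity then follows from
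Corollary~\ref{cor:glivenko} and Theorem~\ref{thm:main}.

It is shown in \cite{AO} that halving is inconsistent with unrestricted
contraction. We can now say exactly what happens when contraction is assumed
only for atomic formulas. Let $\mathsf{Cr}$ comprise the sentences
$\forall \bar x\,(P(\bar x) \lol P(\bar x) \otimes P(\bar x))$, one for each
predicate symbol $P$.

\begin{corollary}\label{cor:crisp}
Let the theory $T$ and the sentence $A$ be halving-free.
\begin{enumerate}
\item $T \cup \mathsf{Cr}$ proves $A$ in $\LL + \ax{RC}$ iff $T$ proves $A$ in
$\IL$.
\item $T \cup \mathsf{Cr}$ proves $A$ in $\CL$ iff $T$ proves $A$ in
$\IL + \ax{CAS}$.
\end{enumerate}
\end{corollary}
\begin{proof}
In a model of $\mathsf{Cr}$, atomic formulas take only the values $0$ and $1$,
and hence so do all halving-free formulas. By Theorem~\ref{thm:complete},
$\mathsf{Cr}$ proves every halving-free instance of $\ax{CON}$ in either logic.
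Conversely, $\IL$ proves $\mathsf{Cr}$ and $\ax{RC}$. Part 1 follows, and so
does part 2 in view of Theorem~\ref{thm:main}. \qed
\end{proof}

Let $\mathsf{HA}^\omega + \mathsf{AC}$ be Heyting arithmetic in all finite types
with the axiom of choice, written as a halving-free theory with a predicate for
each type. In intuitionistic logic it is conservative over Heyting arithmetic
\cite{Goodman}. By Corollary~\ref{cor:crisp}(1), the same is true in
$\LL + \ax{RC}$ with $\mathsf{Cr}$. Spector \cite{Spector} observed that the
double negation shift is what separates such a theory from classical analysis.
His observation gives the following.

\begin{corollary}\label{cor:analysis}
In $\CL$, the theory $\mathsf{HA}^\omega + \mathsf{AC} + \mathsf{Cr}$ proves every
$\Pi^0_1$ theorem of classical second-order arithmetic, including the consistency
of Peano arithmetic.
\end{corollary}
\begin{proof}
In $\CLc$ this theory has classical logic for halving-free formulas. So it proves
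full comprehension: apply choice to
$\forall n \exists i\,(i = 0 \leftrightarrow B(n))$. Hence it proves every
arithmetical theorem $A$ of second-order arithmetic. By
Corollary~\ref{cor:glivenko}, it proves $A\NN$ in $\CL$. If $A$ is $\Pi^0_1$,
Heyting arithmetic proves $A\NN \lol A$, and Corollary~\ref{cor:crisp}(2) makes
this implication available. \qed
\end{proof}

Despite this gain in strength, the logic keeps the usual marks of
constructivity.

\begin{corollary}\label{cor:dp}
If $\CL$ proves a sentence $A \vee B$, then it proves $A$ or it proves $B$. If it
proves a sentence $\exists x A$, then it proves $A(t)$ for some term $t$.
\end{corollary}
\begin{proof}
Take the model of Section~\ref{sec:counter} for the empty theory and add a least
world $r$. Give $r$ the closed terms of level $0$ as its domain, the real unit
interval as its scale, and the value $1$ for all atomic sentences. At $r$, the
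formulas of $\F_k$ take values among the finitely many multiples of $2^{-k}$. So
the required maxima and minima exist, and the model is clearly still scattered.
By soundness, a disjunct or an instance is true at $r$. It is then true at every
world, and so provable by Lemma~\ref{lem:extend}. Any new constants in $t$ can be
replaced by variables. \qed
\end{proof}

Finally, consider ordinary structures whose predicates take values in the real
interval $[0,1]$, with $\forall$ and $\exists$ read as supremum and infimum. For
these, the approximate completeness theorem of \cite{BYP} does not need double
negation elimination. Write $2^{-n}$ for the formula obtained by halving $1$ $n$
times.

\begin{corollary}\label{cor:approx}
A sentence $A$ has value $0$ in every real-valued structure that gives the
members of $T$ the value $0$ iff $T$ proves $2^{-n} \lol A$ in $\CL$ for every
$n \ge 1$.
\end{corollary}
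\begin{proof}
The rules and axioms are sound for real-valued structures. Conversely, suppose
that $T$ does not prove $2^{-n} \lol A$. Then $|2^{-n}|_w < |A|_w$ at some world
$w$ of a scattered model of $T$. The formula $2^{-n}$ is due at $w$ but true
nowhere, so $w$ is maximal. The standard part map from $\Lambda_w$ to the real
unit interval is monotone and preserves the connectives. So it also preserves
attained maxima and minima. It turns $\{w\}$ into a real-valued structure in
which $T$ has value $0$ and $A$ has value at least $2^{-n}$. \qed
\end{proof}

\section{Final Remarks}\label{sec:final}

Several of our tools have precedents. The propositional clauses of the semantics,
other than the one for halving, come from the poset products of Jipsen and
Montagna \cite{JM}. Bova and Montagna \cite{BM} used these to decide the
propositional logic, and Lewis-Smith, Oliva and Robinson \cite{LOR} and Fussner
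\cite{Fussner} recast them as Kripke models. The map $v$ of Lemma~\ref{lem:si}
follows the embedding theorems of \cite{JM}. Arthan and Oliva \cite{AOpocrims}
prove laws of hoops by reduction to the subdirectly irreducible case, as we do in
Lemma~\ref{lem:laws}, and they treat the propositional Glivenko translation. The
pairs of Section~\ref{sec:elim} adapt Mundici's good sequences \cite{Mundici} to
a setting where values depend on later worlds.

The closest first-order work known to us assumes that the truth values are
linearly ordered, which excludes $\IL$ and the logics of
Table~\ref{tab:logics}. In that setting, H\'ajek and Cintula \cite{HC} prove
completeness theorems for witnessed models. H\'ajek and Montagna \cite{HM} study
the schema $\ax{RC}$, and our example of its failure is of a kind familiar from
that subject. Casta\~no, D\'{\i}az Varela and Savoy \cite{CDS} combine $\ax{RC}$
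with an infinitary rule to obtain completeness for continuous t-norms.

On the intuitionistic side, the connection between Casari's schema, L\"ob
induction and scatteredness is due to Esakia \cite{Esakia} and to Esakia,
Jibladze and Pataraia \cite{EJP}, from whom we take the word ``scattered''. Our
``due'' is the semantic counterpart of the Kuznetsov--Muravitsky modality,
surveyed by Litak \cite{Litak}. We are not aware of an earlier link between these
ideas and halving.

The non-archimedean scales in Theorem~\ref{thm:complete} cannot be avoided. By
the proofs of Corollaries~\ref{cor:glivenko} and~\ref{cor:approx}, $A\NN$ is true
in all scattered models with real scales iff $A$ has value $0$ in all real-valued
structures. For a sufficiently rich signature, Scarpellini \cite{Scarpellini}
showed that the set of such sentences is not recursively enumerable. We leave
open the problem of finding infinitary rules that capture the Kripke models with
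real scales exactly.

\end{document}
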